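# A Short Proof that End Tests Give a Nonlinear Predictive State Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive state representation (PSR) summarizes the past of a controlled dynamical system by the predictions of a few tests. Rudary and Singh [1] showed that for a deterministic system with a finite POMDP model, a basis of *e-tests*, which check only the last observation of an experiment, is a PSR and is in general nonlinear. Here "deterministic" means that the history and the future actions fix the future observations. We give a simpler proof of both claims. Sufficiency follows by comparing two histories, and nonlinearity follows from one symmetry of the sequence 00110011…, with no rank computation. We also give a short, complete proof of their exponential compression result for the rotate register, and show by example that e-tests can fail to be a PSR once the initial state is random.

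## 1 Introduction

A PSR describes the state of a system by the probabilities that certain experiments would succeed if they were run now. Littman et al. [2] showed that every system with a finite partially observable Markov decision process (POMDP) model has a linear PSR with no more tests than the model has states. Rudary and Singh [1], building on the work of Rivest and Schapire [3], found that deterministic systems can have much smaller nonlinear PSRs. Their main theorem [1, Theorem 2] makes two claims about such systems: 1) a basis of e-tests is always a PSR, and 2) this PSR need not be linear.

They prove the first claim by expanding a prediction with the chain rule, removing the observations from each condition, and substituting a linear form for each factor. The second claim rests on a sketched comparison of two ranks for the rotate register, using core tests that were computed but not reported [1, Lemma 4 and Section 4.3]. The later account by Singh et al. [4, Theorem 7] is also a sketch and refers to [1] for details. We know of no other proof.

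Our proof of the first claim removes the probability calculation and the auxiliary lemma. The original was already short, and the larger saving is in the second claim. There we replace the register and both ranks by a four-state clock and one linear identity. No result from the literature is assumed.

We first fix the models and the tests, and then prove the theorem. Afterwards we recover the update function, an explicit prediction formula and the exponential compression, and we close with an example showing why determinism is assumed.

## 2 Systems and Their Models

A history is a finite sequence of action-observation pairs. Throughout, we consider only realizable histories, meaning those whose observations have positive probability given their actions. An *s-test* $t=a^1o^1\cdots a^ko^k$ succeeds if executing $a^1\cdots a^k$ produces the observations $o^1\cdots o^k$. Its prediction $p(t|h)$ is its probability of success after history $h$.

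**POMDPs** A POMDP has a finite set $\mathcal S$ of hidden states and an initial distribution on $\mathcal S$. Each action causes a Markov transition, followed by an observation whose distribution depends on the action and the new state. The belief $b(h)$ is the distribution of the hidden state given $h$. The *outcome vector* $u(t)\in\mathbb R^{\mathcal S}$ lists the probability that $t$ succeeds from each hidden state, so $p(t|h)=b^T(h)u(t)$.

**PSRs** For a finite set of tests $Q$, let $p(Q|h)$ be the vector of their predictions. We call $Q$ a *PSR* if every s-test $t$ has a function $f_t$ with $p(t|h)=f_t(p(Q|h))$ for all $h$. This says exactly that

$$p(Q|h)=p(Q|h')\quad\Longrightarrow\quad p(t|h)=p(t|h')\ \text{ for every s-test } t. \tag{1}$$

The PSR is *linear* if every $f_t$ can be chosen linear, and *nonlinear* otherwise.

**Deterministic systems** As in [1], a system is *deterministic* if all its predictions are 0 or 1. Equivalently, after any history, each action sequence produces a single observation sequence with probability one. A POMDP with deterministic transitions, deterministic observations and a fixed initial state is an example.

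## 3 End tests

An *e-test* $e=a^1\cdots a^ko$, with $k\ge1$, succeeds if the last observation produced by $a^1\cdots a^k$ is $o$. Its outcome vector $v(e)$ lists its probability of success from each hidden state, so

$$p(e|h)=b^T(h)\,v(e). \tag{2}$$

Let $Q_V$ be any set of e-tests whose outcome vectors form a basis for the span of all the $v(e)$. Then $|Q_V|\le|\mathcal S|$. A PSR made of e-tests is called an *EPSR*. These definitions are those of [1].

## 4 End Tests Give a Nonlinear PSR for Deterministic Systems

**Theorem 1** (Rudary and Singh [1])

*(a) For every deterministic system with a finite POMDP model, every choice of $Q_V$ is an EPSR.*

*(b) In general this EPSR is nonlinear. Indeed, there is a deterministic system with four states and one action for which no set of e-tests is a linear PSR.*

**Proof** (a) Suppose $p(Q_V|h)=p(Q_V|h')$. By Equation 2, $b(h)-b(h')$ is orthogonal to the outcome vectors of $Q_V$, and hence to every $v(e)$. So every action sequence ends in the same observation from $h$ as from $h'$. Applied to the prefixes of an action sequence, this says that all of its observations are the same from $h$ as from $h'$. Thus the same s-tests succeed, which is condition (1).

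(b) Consider a *clock* with states $0,1,2,3$ that starts in state 0. Its only action $a$ adds one modulo 4, and it emits $00110011\ldots$. The history $h_i$ of length $i\le3$ leaves it in state $i$. Shifting the output by two steps complements it, so every e-test succeeds at exactly one of $h_0,h_2$ and at exactly one of $h_1,h_3$. Hence every linear combination $g$ of e-test predictions satisfies

$$g(h_0)+g(h_2)=g(h_1)+g(h_3).$$

The s-test $a0a0$ succeeds at $h_0$ and at none of $h_1,h_2,h_3$, so its prediction is not such a combination. $\square$

This completes the proof of the main theorem. The two formulas below are not needed for it, but they show how to use the representation. Both assume a deterministic system. Write $V(Q_V)$ for the matrix whose columns are the outcome vectors of $Q_V$.

**Update Function:** If $hao$ is realizable, then $o$ is certain to follow $a$ at $h$, and conditioning on it changes nothing. For $q\in Q_V$, the sequence $aq$ is an e-test, so $v(aq)=V(Q_V)m_{aq}$ for some vector $m_{aq}$. This gives the linear update of [1]:

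$$p(q|hao)=p(aq|h)=p^T(Q_V|h)\,m_{aq}.$$

**Prediction Function:** Given $t=a^1o^1\cdots a^ko^k$, choose $c_t$ with $V(Q_V)c_t=\sum_{j=1}^k v(a^1\cdots a^jo^j)$. Then $p^T(Q_V|h)c_t$ counts the positions at which the system's response agrees with $t$. The test succeeds exactly when this count is $k$, so

$$p(t|h)=\max\{0,\ p^T(Q_V|h)\,c_t-k+1\}.$$

One linear form and one threshold therefore replace the product of $k$ linear forms in [1].

### 4.1 Earlier work and the proof

The idea behind part (a) is classical. Moore [5] identifies states of a machine that no experiment can tell apart, and the diversity representation of Rivest and Schapire [3] describes a state by the values of its end tests. Keeping only a basis of those tests is due to Rudary and Singh [1], whose proof also passes through the prefixes of an s-test. We use the same ingredients to check condition (1) directly, without constructing $f_t$.

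The identity in part (b) is the familiar four-point obstruction behind the exclusive-or example for perceptrons [6], here applied to the clock. The prediction function is the standard expression of a conjunction as a threshold of a sum.

### 4.2 EPSRs can be Exponentially Smaller than Every POMDP and Linear PSR

The *rotate register* [3, 1] holds $n\ge2$ bits $x=(x_1,\ldots,x_n)$, initially all zero. Action $L$ replaces $x$ by $(x_2,\ldots,x_n,x_1)$, action $R$ undoes $L$, and action $F$ flips $x_1$. After each action the leftmost bit is observed. The sizes below were stated in [1], and our lower bound uses the rank principle of [4].

**Theorem 2** *For the $n$-bit rotate register, $Q_V$ is an EPSR with $n+1$ tests, while the smallest POMDP has $2^n$ states and the smallest linear PSR has $2^n$ tests.*

**Proof** View outcome vectors as functions of $x$. Every action sequence permutes the bits and complements a fixed subset of them, so every $v(e)$ is $x_i$ or $1-x_i$ for some $i$. All of these functions occur, using the sequences $L,\ldots,L^n$. Their span has basis $1,x_1,\ldots,x_n$. Thus $|Q_V|=n+1$, and $Q_V$ is an EPSR by Theorem 1(a).

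Each $x$ is reached by some history $h_x$: make one full rotation, flipping bits as needed. For $y\in\{0,1\}^n$, the s-test $t_y=Ly_2\cdots Ly_nLy_1$ reads the whole register and succeeds at $h_x$ exactly when $x=y$. So $[\,p(t_y|h_x)\,]_{x,y}$ is the $2^n\times2^n$ identity matrix.

A POMDP with $d$ states, or a linear PSR with $d$ tests, expresses each entry as the inner product of a vector in $\mathbb R^d$ depending only on $x$ with one depending only on $y$. The matrix then has rank at most $d$, which forces $d\ge2^n$. Equality is attained by the register itself and by the tests $\{t_y\}$, whose prediction vector is the register's belief vector. $\square$

### 4.3 EPSRs can Fail to Exist when the Initial State is Random

Rudary and Singh left open whether $Q_V$ is a PSR for every POMDP [1, after Lemma 4]. The symmetry of the clock shows that it is not.

**Theorem 3** *There is a four-state POMDP with deterministic transitions and observations, but a random initial state, for which no set of e-tests is a PSR.*

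**Proof** Give the clock a second action $z$, which advances it by one step but always emits 0. Start it in state 0 or 2 with equal probability. The belief is uniform on $\{0,2\}$ at the empty history and uniform on $\{1,3\}$ at the history $z0$.

An e-test whose last action is $a$ succeeds from exactly one state in each pair, so it has prediction $1/2$ at both histories. An e-test whose last action is $z$ has the same prediction at all histories. The two histories therefore agree on every e-test. However, $a0a0$ has prediction $1/2$ at the first and $0$ at the second, so condition (1) fails. $\square$

## 5 Conclusions and Future Work

In a deterministic system, two histories that agree on a basis of e-tests give the same response to every action sequence, and so that basis is a PSR. A four-state clock shows that this PSR need not be linear. For the rotate register, a single identity submatrix gives the exponential lower bound for both POMDPs and linear PSRs. Since a random initial state can already destroy sufficiency, a natural next question is which stochastic systems have an EPSR.

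### References

[1] Matthew R. Rudary and Satinder Singh. A nonlinear predictive state representation. In *Advances in Neural Information Processing Systems 16*, 2003.

[2] Michael L. Littman, Richard S. Sutton, and Satinder Singh. Predictive representations of state. In *Advances in Neural Information Processing Systems 14*, 2001.

[3] Ronald L. Rivest and Robert E. Schapire. Diversity-based inference of finite automata. *Journal of the ACM*, 41(3):555–589, 1994.

[4] Satinder Singh, Michael R. James, and Matthew R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. In *Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4167.

[5] Edward F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

[6] Marvin Minsky and Seymour Papert. *Perceptrons*. MIT Press, 1969.
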